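\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bits}{\{\pm 1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\rel}{\mathrm{Rel}}
\newcommand{\error}{\mathrm{error}}
\newcommand{\avgerror}{\mathrm{avg}\text{-}\mathrm{error}}
\DeclareMathOperator{\sign}{sign}

\title{Multitask Learning via a Mistake Bound: \\ A Short Proof for Halfspaces with Shared Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bairaktari, Blanc, Tan, Ullman, and Zakynthinou proved that $n$ halfspaces with margin $\gamma$ over $\bits^d$, which together depend on $k$ features, can be learned in polynomial time with a number of samples-per-task that is independent of $d$ once $n\geq\log d$. Their proof develops multitask versions of boosting and of VC theory. We give a short, self-contained proof that uses neither. One potential function shows that a Winnow-like algorithm makes $O(k(n+\log d)/\gamma^2)$ mistakes, and Markov's inequality turns this into a bound on the error. The proof also lowers the sample complexity by a factor of at least $k\log(1/\varepsilon)$ at error $\varepsilon$, and it makes the running time linear in the input size.
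\end{abstract}

\section{Introduction}

When many learning tasks depend on the same few features, the cost of discovering those features can be divided among the tasks. The statistical benefit of such a \emph{shared representation} is well understood~\cite{Bax00,MPR16,ABB24}, but obtaining it with an efficient algorithm, for arbitrary distributions, is harder. The main theorem of Bairaktari, Blanc, Tan, Ullman, and Zakynthinou~\cite{BBTUZ23} achieves this for large-margin halfspaces over the hypercube.

Their proof, the only earlier one that we know of, has two parts. The first fits the training data, using two discriminator lemmas and a version of AdaBoost that runs on all tasks simultaneously. The second is a multitask uniform convergence theorem. It rests on a double-sample argument, Hoeffding's comparison of sampling with and without replacement, and the Sauer--Shelah lemma, and it is applied through the VC dimension of halfspaces.

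In this work we prove the theorem by counting the mistakes of an online algorithm. The algorithm reads each sample once and predicts its label before using it, so every prediction is tested on fresh data. This removes the need to fit the training set, to find weak learners, or to take a union bound over hypotheses.

\subsection{Our Results}

Suppose that each of $n$ tasks is labeled by a halfspace with margin $\gamma$ over $\bits^d$, and that at most $k$ features are relevant to any of the tasks. The learner sees $m$ samples from each task. It must reach error $\varepsilon$, averaged over the tasks, with probability $1-\delta$. Sections~\ref{sec:prelims} and~\ref{sec:halfspaces} give the definitions.

\begin{theorem}[Informal]\label{thm:informal}
This problem can be solved in one pass over the samples whenever
\[
nm=\Omega\left(\frac{k(n+\log d)}{\gamma^2\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}\right).
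\]
\end{theorem}

Up to constant factors, the bounds compare as follows.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{l|ccc}
 & Samples-per-task $m$ & Total samples $nm$ & Time\\ \hline
\cite{BBTUZ23} & $\dfrac{k^2\log^2(1/\varepsilon)}{\gamma^2\varepsilon}$ & $\dfrac{k^2\log(d)\log(1/\varepsilon)}{\gamma^2\varepsilon}+\dfrac{\log(1/\delta)}{\varepsilon}$ & $\dfrac{nmdk^2\log(1/\varepsilon)}{\gamma^2}$\\
Theorem~\ref{thm:main} & $\dfrac{k}{\gamma^2\varepsilon}$ & $\dfrac{k\log(d)}{\gamma^2\varepsilon}+\dfrac{\log(1/\delta)}{\varepsilon}$ & $nmd$
\end{tabular}
\end{center}
Both theorems allow hypotheses of any form. Ours are majority votes of $m$ halfspaces, whereas boosting produces one halfspace per task on few features. We do not revisit the other result of~\cite{BBTUZ23}, a separation between multitask and attribute-efficient learning.

\medskip\textbf{A Mistake Bound That Is Additive in $n$ and $\log d$.}
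We write the coefficient of feature $\ell$ in task $i$ as a product $w_\ell\, v^{(i)}_\ell$. The weight $w_\ell$ is shared by all tasks and is updated multiplicatively. The number $v^{(i)}_\ell$ belongs to task $i$ and is a moving average of $yx_\ell$ over that task's mistakes. Our potential is a sum of logarithms of the relevant weights, minus a sum of squared distances from the averages to the target vectors. The first sum can rise by $O(k\log d)$ in total, and the second can fall by $O(k)$ per task. Each mistake raises the potential by at least $\gamma^2/2$, which gives the bound.

\medskip\textbf{Relation to Earlier Techniques.}
The ingredients come from online learning. Mistake-driven multiplicative weights on features are the idea of Winnow~\cite{Lit88}. Our form of the update, and its analysis by $\ln(1+a)\geq a-a^2$, are those of the Prod algorithm~\cite{CMS07}. The moving average is gradient descent on the square loss, analyzed by squared distance as in~\cite{CLW96}. Training a second learner to optimize the growth of a multiplicative weight appears in MetaGrad~\cite{EK16} and in coin betting~\cite{CO18}. The passage from mistakes to error is the standard online-to-batch argument~\cite{Lit89,CCG04}, with voting as in~\cite{FS99}. A multitask online-to-batch conversion appears in~\cite{LDCR22}.

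Among related algorithms, Jin, Hoi, and Yang~\cite{JHY10} place multiplicative weights over Perceptrons to learn with multiple kernels. Alquier, Mai, and Pontil~\cite{AMP17} place them over representations and run an online learner within each task. Applied directly here, their method would keep $\binom{d}{k}$ weights. Efficient online multitask algorithms based on matrix norms appear in~\cite{CCG10,KST12}. A direct use of the group-norm bound of~\cite{KST12} gives $O(kn\log(d)/\gamma^2)$ mistakes, which still charges $\log d$ to every task. Our contribution is a combination of the ingredients above that gives $n+\log d$ in place of $n\log d$, and the resulting proof of the theorem. The proof does not rely on any of the cited results.

\section{Preliminaries}\label{sec:prelims}

We work in the model of~\cite{BBTUZ23}. Let $[n]=\{1,\ldots,n\}$ and $\sign(0)=+1$. For $f:\bits^d\to\bits$, the set $\rel(f)$ of \emph{relevant} features consists of those $\ell\in[d]$ such that flipping $x_\ell$ changes $f(x)$ for some $x$.

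Task $i\in[n]$ has a target function $f^{(i)}$ and an arbitrary distribution $D^{(i)}$ over pairs $(x,y)$ with $x\in\bits^d$ and $y=f^{(i)}(x)$. The learner receives a list $S^{(i)}$ of $m$ draws from each $D^{(i)}$, and all $nm$ draws are independent. Hypotheses are measured by
\[
\error^{(i)}(h)=\Pr_{(x,y)\sim D^{(i)}}[h(x)\neq y],
\qquad
\avgerror(h^{(1)},\ldots,h^{(n)})=\frac1n\sum_{i\in[n]}\error^{(i)}(h^{(i)}).
\]

\begin{definition}[Multitask learning~\cite{BBTUZ23}]
Let $\mcV_k=\{V\subseteq[d] : |V|\leq k\}$. A class $\mcC$ is \emph{$\mcV_k$-multitask learnable} with $n$ tasks, $m$ samples-per-task, and accuracy parameters $\varepsilon,\delta$ if some algorithm has the following guarantee. For all targets $f^{(1)},\ldots,f^{(n)}\in\mcC$ with $\bigcup_i\rel(f^{(i)})\in\mcV_k$ and all distributions as above, its output satisfies $\avgerror(h^{(1)},\ldots,h^{(n)})\leq\varepsilon$ with probability at least $1-\delta$.
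\end{definition}

As for the boosting algorithm of~\cite{BBTUZ23}, the learner is given $k$ and the margin, and running time counts arithmetic operations on real numbers. Logarithms inside asymptotic notation are read as being at least $1$.

\section{One-pass multitask learning of halfspaces}\label{sec:halfspaces}

\begin{definition}[Margin~\cite{BBTUZ23}]
For $\gamma>0$, the class $\mcC_\gamma$ of \emph{halfspaces with margin $\gamma$} consists of the functions $f(x)=\sign(\theta\cdot x)$ with $\|\theta\|_2=1$ and $|\theta\cdot x|\geq\gamma$ for all $x\in\bits^d$.
\end{definition}

The mean of $(\theta\cdot x)^2$ over the hypercube is $1$, so we may assume $\gamma\leq1$. Here is the formal version of Theorem~\ref{thm:informal}.

\begin{theorem}[Large-margin halfspaces are multitask learnable in linear time]\label{thm:main}
Let $\varepsilon,\delta\in(0,1)$ and suppose that
\[
m\geq\frac{128\,k}{\gamma^2\varepsilon}
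\qquad\text{and}\qquad
nm\geq\frac{128\,k\ln d}{\gamma^2\varepsilon}+\frac{8\ln(1/\delta)}{\varepsilon}.
\]
Then $\mcC_\gamma$ is $\mcV_k$-multitask learnable with $n$ tasks, $m$ samples-per-task, and accuracy parameters $\varepsilon,\delta$, in time $O(nmd)$.
\end{theorem}

Fix targets $f^{(1)},\ldots,f^{(n)}\in\mcC_\gamma$ for which $V=\bigcup_i\rel(f^{(i)})$ has size at most $k$. We use the margin only through the following fact.

\begin{fact}[Target vectors]\label{fact:targets}
For each $i\in[n]$ there is a vector $u^{(i)}\in\R^V$ such that
\[
\sum_{\ell\in V}\big(u^{(i)}_\ell\big)^2\leq\gamma^2
\qquad\text{and}\qquad
f^{(i)}(x)\sum_{\ell\in V}u^{(i)}_\ell x_\ell\geq\gamma^2\quad\text{for all }x\in\bits^d.
\]
\end{fact}
\begin{proof}
Take a unit vector $\theta$ with $f^{(i)}(x)\,(\theta\cdot x)\geq\gamma$ for all $x$. Average this inequality over the coordinates outside $V$, which do not affect $f^{(i)}$, to get $f^{(i)}(x)\sum_{\ell\in V}\theta_\ell x_\ell\geq\gamma$. Set $u^{(i)}_\ell=\gamma\theta_\ell$.
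\end{proof}

\begin{figure}[H]
\centering
\setlength{\fboxsep}{9pt}
\fbox{\begin{minipage}{0.92\linewidth}
\textsc{Vote}$(S^{(1)},\ldots,S^{(n)},k,\gamma)$:

\medskip
\textbf{Input:} A list of $m$ samples for each task, and the parameters $k,\gamma$.\\
\textbf{Output:} Hypotheses $h^{(1)},\ldots,h^{(n)}$.

\medskip
Let $\lambda=\gamma^2/(8k)$. Start with $w_\ell=1$ and $v^{(i)}_\ell=0$ for all $\ell\in[d]$ and $i\in[n]$.

\smallskip
For $i=1,\ldots,n$ and $j=1,\ldots,m$:
\begin{enumerate}
\item (Predict). Record the halfspace $h^{(i)}_j:x\mapsto\sign\big(\sum_{\ell\in[d]}w_\ell\,v^{(i)}_\ell x_\ell\big)$.
\item (Update). Read the $j$-th sample $(x,y)$ of $S^{(i)}$. If $h^{(i)}_j(x)\neq y$, call this step a \emph{mistake}, and for every $\ell\in[d]$ set
\[
w_\ell\leftarrow w_\ell\big(1+\tfrac12v^{(i)}_\ell\,yx_\ell\big)
\qquad\text{and then}\qquad
v^{(i)}_\ell\leftarrow v^{(i)}_\ell+\lambda\big(yx_\ell-v^{(i)}_\ell\big).
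\]
\end{enumerate}
For each $i\in[n]$, return the majority vote $h^{(i)}=\sign\big(h^{(i)}_1+\cdots+h^{(i)}_m\big)$.
\end{minipage}}
\caption{Pseudocode for the one-pass learner}
\label{fig:vote}
\end{figure}

\begin{lemma}[Mistake bound]\label{lem:mistakes}
On any samples labeled by $f^{(1)},\ldots,f^{(n)}$, the algorithm of Figure~\ref{fig:vote} makes at most $B=16k(n+\ln d)/\gamma^2$ mistakes.
\end{lemma}
\begin{proof}
Each $v^{(i)}_\ell$ stays in $[-1,1]$, since its update is a convex combination with $yx_\ell=\pm1$. Hence the weights stay positive. A mistake changes $\sum_\ell w_\ell$ by $\frac y2\sum_\ell w_\ell v^{(i)}_\ell x_\ell$, which is at most $0$ because the prediction was wrong. So $0<w_\ell\leq d$ throughout. The potential
\[
\Phi=\sum_{\ell\in V}\bigg(4\ln w_\ell-\frac1\lambda\sum_{i\in[n]}\big(u^{(i)}_\ell-v^{(i)}_\ell\big)^2\bigg)
\]
therefore never exceeds $4k\ln d$. By Fact~\ref{fact:targets}, its initial value is at least $-n\gamma^2/\lambda=-8kn$.

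Consider a mistake on a sample $(x,y)$ of task $i$, and a feature $\ell\in V$. Write $z=yx_\ell$ and $u=u^{(i)}_\ell$, and let $v$ be the value of $v^{(i)}_\ell$ before the update. We have $\ln(1+a)\geq a-a^2$ for $|a|\leq\frac12$.\footnote{The difference of the two sides vanishes at $0$, and its derivative $a(1+2a)/(1+a)$ has the sign of $a$ for $a>-\frac12$.} Since $z^2=1$, the term $4\ln w_\ell$ changes by
\[
4\ln\big(1+\tfrac12vz\big)\geq 2vz-v^2 .
\]
The term $-\frac1\lambda(u-v)^2$ changes by
\[
\frac{(u-v)^2-\big(u-v-\lambda(z-v)\big)^2}{\lambda}=2(u-v)(z-v)-\lambda(z-v)^2\geq 2(u-v)(z-v)-4\lambda .
\]
When we add the two bounds, the products $vz$ cancel:
\[
2vz-v^2+2(u-v)(z-v)-4\lambda=2uz-u^2+(u-v)^2-4\lambda\geq 2uz-u^2-4\lambda .
\]
The terms of the other tasks do not change. Summing over $\ell\in V$ and applying Fact~\ref{fact:targets}, we see that the mistake raises $\Phi$ by at least $2\gamma^2-\gamma^2-4k\lambda=\gamma^2/2$. The number of mistakes is thus at most $(4k\ln d+8kn)/(\gamma^2/2)\leq B$.
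\end{proof}

\subsection{Generalization based on the mistake bound}

Each recorded halfspace is tested on a sample that it has not seen. Few mistakes therefore mean that these halfspaces are accurate on average.

\begin{lemma}[From mistakes to error]\label{lem:generalization}
With probability at least $1-\delta$, the output of the algorithm satisfies
\[
\avgerror(h^{(1)},\ldots,h^{(n)})\leq\frac{4\,(B+\ln(1/\delta))}{nm}.
\]
\end{lemma}
\begin{proof}
Number the steps $t=1,\ldots,nm$. If step $t$ records $h^{(i)}_j$, let $p_t=\error^{(i)}(h^{(i)}_j)$. Let $Z_t\in\{0,1\}$ indicate a mistake at step $t$. The samples read before step $t$ determine $p_t$, and given those samples, $Z_t=1$ with probability $p_t$. Hence
\[
\E\big[e^{-Z_t}\mid\text{earlier samples}\big]=1-(1-1/e)\,p_t\leq 1-p_t/2\leq e^{-p_t/2}.
\]
Applying this for $t=nm,\ldots,1$ in turn gives $\E\big[\exp\big(\sum_t(p_t/2-Z_t)\big)\big]\leq1$. By Markov's inequality and Lemma~\ref{lem:mistakes}, with probability at least $1-\delta$,
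\[
\frac12\sum_tp_t\leq\sum_tZ_t+\ln(1/\delta)\leq B+\ln(1/\delta).
\]
Whenever a majority vote is wrong, at least half of its voters are wrong. So $\error^{(i)}(h^{(i)})\leq\frac2m\sum_{j}\error^{(i)}(h^{(i)}_j)$, and the average error is at most $\frac{2}{nm}\sum_tp_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiply the first assumed inequality by $n$ and average it with the second. This gives
\[
nm\geq\frac{64\,k(n+\ln d)}{\gamma^2\varepsilon}+\frac{4\ln(1/\delta)}{\varepsilon}=\frac{4\,(B+\ln(1/\delta))}{\varepsilon}.
\]
By Lemma~\ref{lem:generalization}, the output of \textsc{Vote} has average error at most $\varepsilon$ with probability at least $1-\delta$. Initialization takes $O(nd)$ operations, and each of the $nm$ steps takes $O(d)$, including the recording of its halfspace. The recorded halfspaces describe the output, so the running time is $O(nmd)$.
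\end{proof}

\end{document}
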